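\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newcommand{\BP}{\mathbb P}
\newcommand{\BE}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}
\title{Computational Lower Bounds for Graphical Testing with E-values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The e-graphical approach of \citet{HL} controls the family-wise error rate (FWER) for $n$ hypotheses by closing weighted averages of e-values. We determine how far its algorithms can be improved, for deterministic exact computation with arithmetic operations and comparisons. On directed acyclic graphs (DAGs) of bounded degree, the rejection set takes $\Omega(n^2)$ operations in the worst case. The existing dynamic program is therefore optimal there, although the p-value version takes linear time. On rooted trees the worst-case cost is $\Theta(n\log n)$, which refutes a conjectured linear bound. On general DAGs, with the edge weights as part of the input, the optimal exponent equals the exponent of matrix multiplication. These lower bounds are unconditional. They also hold for every procedure that controls the FWER under arbitrary dependence and always rejects at least the same hypotheses. Finally, if the weights of two Fallback procedures are averaged, the adjusted e-values become NP-hard to approximate within a factor $2^{(\log n)^{1-\epsilon}}$.
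\end{abstract}

\section{Introduction and Preliminaries}

\subsection{Closed testing with e-values}

Fix a level $\alpha\in(0,1)$ and hypotheses $H_1,\dots,H_n$. Each $H_j$ comes with an e-value $e_j\ge0$, whose expectation is at most one when $H_j$ is true. For every $I\subset[n]=\{1,\dots,n\}$, let $(w_j(I))_{j\in I}$ be nonnegative weights with sum at most one. The closure principle \citep{MPG} gives two rejection sets that control the FWER under arbitrary dependence:
\begin{align*}
\cR^p_\alpha(e)&=\Big\{i:\ \max_{j\in I}w_j(I)e_j\ge 1/\alpha\ \text{ for all } I\ni i\Big\},\\
\cR^e_\alpha(e)&=\{i:\ e_i^*\ge1/\alpha\},\qquad\text{where}\quad e_i^*=\min_{I\ni i}e_I,\quad e_I=\sum_{j\in I}w_j(I)e_j .
\end{align*}
The first closes weighted Bonferroni tests with p-values $1/e_j$. The second, studied by \citet{HL}, replaces the maximum by a sum, so it always contains the first. The numbers $e_i^*$ are the \emph{adjusted e-values}.

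Both definitions involve exponentially many sets. When $w_j(I)$ is nonincreasing in $I$, the set $\cR^p_\alpha$ can be found by rejecting one hypothesis at a time \citep{HBM}. This fails for $\cR^e_\alpha$, whose local tests are not consonant. We ask how much computation the extra power requires.

\subsection{The e-graphical approach}

A graphical approach \citep{Bretz} is specified by budgets $\alpha_j\ge0$ with sum $\alpha$, and by a directed graph on $[n]$ with edge set $\cE$ and edge weights $q_{jk}>0$ satisfying $\sum_kq_{jk}\le1$. A random walk starts at $j$ with probability $\alpha_j/\alpha$. From $j$ it moves to $k$ with probability $q_{jk}$, and it ends with the remaining probability. The weights are
\begin{equation}\label{eq:walk}
w_j(I)=\BP(\text{the walk visits $I$, and its first visit is at } j).
\end{equation}
Holm's weights $1/|I|$ arise from the complete graph, and the Fallback weights \citep{WD} from a chain with unit edge weights.

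On a DAG, $\cR^p_\alpha$ takes $O(n+|\cE|)$ operations: visit the vertices in topological order, and pass on the accumulated budget of each rejected hypothesis. The set $\cR^e_\alpha$ is then called e-DAG. \citet[Section 6.2]{HL} prove that
\begin{equation}\label{eq:dp}
e_i^*=\sum_j\frac{\alpha_j}{\alpha}\,e_j^{(i)},\qquad e_i^{(i)}=e_i,\qquad
e_j^{(i)}=\min\Big\{e_j,\ \sum_kq_{jk}e_k^{(i)}\Big\}\quad(j\ne i).
\end{equation}
We call $e_j^{(i)}$ the \emph{value} of $j$ for the \emph{target} $i$. It is zero if there is no path from $j$ to $i$.

Running \eqref{eq:dp} once per target takes $O(n|\cE|)$ operations. On a chain, Hartog and Lei reduce this to $O(n)$ by sharing work between targets. They ask whether work can be shared on other graphs, and conjecture that $O(n)$ is achievable on trees. For e-Holm they find the rejection set in $O(n)$ operations, whereas the algorithm for its adjusted e-values takes $O(n\log n)$ \citep{VW21,VW23}.

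\subsection{Model of computation}

Except in Sections \ref{sec:seth} and \ref{sec:two}, an algorithm is a deterministic \emph{algebraic computation tree}. Each step either applies one of $+,-,\times,\div$ to inputs, real constants or earlier results, or branches on the sign of an input or earlier result. The \emph{cost} is the largest number of steps on a path. All algorithms mentioned above are of this kind. When the graph is fixed and only the e-values are inputs, any preprocessing of the graph is free.

\citet{BenOr} proved that there are absolute constants $c_1,c_2>0$ such that deciding membership in a subset of $\mathbb R^r$ with $N$ connected components has cost at least $c_1\log N-c_2r$. We use this as follows. Let $S$ be a subset of an interval $J$, with $\kappa$ components. Suppose that an algorithm of cost $h$, together with $O(r)$ further steps, decides whether a point of $J^r$ lies in $S^r$. Since $S^r$ has $\kappa^r$ components,
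\begin{equation}\label{eq:benor}
h\ge c_1r\log\kappa-O(r).
\end{equation}

We write $\omega$ for the exponent of matrix multiplication, which is the same over $\mathbb R$ and $\mathbb C$. It satisfies $2\le\omega<2.372$ \citep{Alman}, and a recent preprint gives $\omega\le9/4$ \citep{OAI}. Our proofs use neither upper bound.

\subsection{Our contribution: matching lower and upper bounds}

Table \ref{tab} summarizes the results. Theorem \ref{th:rigid} extends every lower bound on rejection sets to all valid procedures that are at least as powerful. The cost therefore cannot be avoided by moving to a better procedure with a simpler form.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\hline
Problem & $\cR^p_\alpha$ & E-values: known & E-values: this paper\\
\hline
Holm, adjusted e-values & & $O(n\log n)$ & $\Omega(n\log n)$\\
Rooted trees & $O(n)$ & $O(n^2)$; $O(n)$ conjectured & $\Theta(n\log n)$\\
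Bounded-degree DAGs & $O(n)$ & $O(n^2)$ & $\Omega(n^2)$\\
All DAGs, weights as input & $O(n^2)$ & $O(n^3)$ & $\Omega(n^\omega)$, $O(n^{\omega+\epsilon})$\\
Two averaged chains & polynomial & enumeration & NP-hard\\
\hline
\end{tabular}
\caption{Worst-case cost. All rows but the first concern the rejection set.}\label{tab}
\end{table}

The central construction is in Section \ref{sec:sparse}. It is a sparse graph on which e-DAG iterates the tent map, separately for each of linearly many targets. The tent map is a familiar source of oscillation in deep networks \citep{MPCB,Tel}, and \citet{Yar} relates it to the parabola. Those constructions use negative weights, which \eqref{eq:dp} does not allow.

The closest earlier lower bound we know is that of \citet{Bor}, who shows that counting reachable vertices in a DAG needs nearly quadratic time under the strong exponential time hypothesis (SETH). We adapt his reduction in Section \ref{sec:seth}. Section \ref{sec:dense} builds on the perturbation method of Lickteig and \citet{Bur}, and Section \ref{sec:two} reduces from a problem shown hard by \citet{ABMP} and \citet{DS}. All proofs are in Appendix \ref{app}.

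\section{Procedures that improve on the e-graphical approach}\label{sec:rigid}

E-DAG wastes the weight of walks that end before reaching $I$. It can often be improved, for instance by adding edges that recycle this weight. We want our lower bounds to cover all such improvements. In this section the weights are given by \eqref{eq:walk} for an arbitrary random sequence of indices, not necessarily a Markov chain.

\begin{Def}
A map $\cR$ from $[0,\infty)^n$ to subsets of $[n]$ is \emph{valid} if $\BP(\cR(e)\cap I\neq\emptyset)\le\alpha$ for every $I\subset[n]$ and every finitely supported law of $e$ with $\BE[e_j]\le1$ for all $j\in I$. It is an \emph{improvement} if it is valid and $\cR(e)\supset\cR^e_\alpha(e)$ for all $e$. An input $e$ is \emph{sealed} if the walk almost surely visits an index $j$ with $e_j=0$.
\end{Def}

In particular, $\cR^e_\alpha$ counts as an improvement of itself.

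\begin{Th}\label{th:rigid}
Let $\cR$ be valid, with $\cR(e)\supset\cR^p_\alpha(e)$ for all $e$. Then $\cR(e)\subset\cR^e_\alpha(e)$ for every sealed $e$. Hence every improvement equals $\cR^e_\alpha$ on sealed inputs.
\end{Th}

This is in the spirit of the admissibility of weighted averages among e-merging functions \citep{VW21,Wang}; see \citet{SW} for related results on the false discovery rate.

Any instance on a DAG can be \emph{sealed} as follows. Give each vertex $j$ with $\sum_kq_{jk}<1$ a new child, with budget zero, e-value zero and edge weight $1-\sum_kq_{jk}$. This at most doubles $n$ and turns trees into trees. By \eqref{eq:dp}, it leaves the adjusted e-values of the old vertices unchanged.

\section{E-Holm and trees}\label{sec:tree}

By a tree we mean a rooted tree whose edges point away from the root, as in \citet{HL}. Both lower bounds in this section use a polygon that closely follows a parabola.

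\begin{Lemma}\label{lem:par}
Let $y_j=(j-\frac12)/r$ for $j\in[r]$, and let $d(x)$ be the distance from $x$ to the nearest multiple of $1/r$. For $x\in[0,1]$,
\[
\frac1r\sum_{j=1}^r\min\{y_j,x\}=x-\frac{x^2}2+\frac{d(x)^2}2 .
\]
\end{Lemma}

A chain with increasing e-values produces the left side. One further e-value can cancel $x-x^2/2$, and what remains oscillates $r$ times.

\begin{Th}\label{th:tree}
\begin{enumerate}
\item[(a)] For all large $n$ there is a fixed tree on $n$ vertices, with at most two children per vertex and with fixed weights and budgets, on which every improvement of e-DAG has cost $\Omega(n\log n)$.
\item[(b)] On any tree of depth $D$, all adjusted e-values can be computed in $O(n\log(D+2))$ operations.
\end{enumerate}
\end{Th}

Part (a) refutes the linear-time conjecture in this model. Part (b) follows the depth-first search suggested by Hartog and Lei, with a binary search in place of repeated pops from the stack.

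\begin{Prop}\label{prop:holm}
Computing all adjusted e-values of e-Holm has cost $\Omega(n\log n)$.
\end{Prop}

Thus the algorithm of Vovk and Wang is optimal. For e-Holm, the adjusted e-values are strictly harder to compute than the rejection set at a single level.

\section{E-graphical approach for sparse DAGs}\label{sec:sparse}

\subsection{A graph that iterates the tent map}

Let $\tau(s)=|2s-1|$ on $[0,1]$. Every value in \eqref{eq:dp} is a nondecreasing concave function of the e-values, so the recursion cannot apply $\tau$ to a single number. It can do so if $s$ is stored as the pair $(s^2,(1-s)^2)$. Since $\min\{s,1-s\}=(1-\tau(s))/2$, we have
\begin{equation}\label{eq:tent}
\begin{split}
\tfrac14s^2+\tfrac14(1-s)^2&=\tfrac18+\tfrac18\,\tau(s)^2,\\
\tfrac12\min\{s^2,\tfrac14\}+\tfrac12\min\{(1-s)^2,\tfrac14\}&=\tfrac18+\tfrac18\,(1-\tau(s))^2 .
\end{split}
\end{equation}
The left sides use only the operations of \eqref{eq:dp}. The right sides store $\tau(s)$ in the same way, up to a shift and a scale. To track the shifts, put $a_0=b_0=0$ and
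\[
a_{k+1}=\frac{a_k+b_k}{4}+8^{-(k+1)},\qquad b_{k+1}=\frac{a_k+b_k}{2}+8^{-(k+1)} .
\]

\begin{Def}\label{def:ladder}
Let $r\ge2$ be a power of two. The \emph{ladder} is the following DAG.
\begin{itemize}
\item For $0\le k<r$, there are edges of weight $\frac14$ from $P_{k+1}$ to $P_k$ and $Q_k$, edges of weight $\frac12$ from $Q_{k+1}$ to $P_k'$ and $Q_k'$, and edges $P_k'\to P_k$ and $Q_k'\to Q_k$ of weight $1$.
\item $P_0$ and $Q_0$ are the roots of two complete binary trees with edge weights $\frac12$. Their leaves are $U_1,\dots,U_r$ and $V_1,\dots,V_r$, respectively.
\item For $i\in[r]$, there are edges $U_i\to T_i$ and $V_i\to T_i$ of weight $1$.
\end{itemize}
The whole budget is on $P_r$. Given $s\in[0,1]^r$, the e-values are
\[
e_{P_k'}=a_k+\frac{8^{-k}}4,\qquad e_{Q'_k}=b_k+\frac{8^{-k}}4,\qquad e_{U_i}=rs_i^2,\qquad e_{V_i}=r(1-s_i)^2,
\]
and every other vertex has e-value $r$.
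\end{Def}

\begin{Lemma}\label{lem:ladder}
On the ladder, $e^*_{T_i}=a_r+8^{-r}\,\tau^r(s_i)^2$ for all $i\in[r]$, where $\tau^r$ is the $r$-th iterate of $\tau$.
\end{Lemma}

\subsection{The quadratic lower bound}

The ladder has $O(r)$ vertices. After rescaling the e-values, the decision on $T_i$ changes $2^r$ times as $s_i$ crosses $[0,1]$, and the $r$ parameters vary freely. The resulting $2^{\Omega(r^2)}$ components give the following theorem.

\begin{Th}\label{th:sparse}
For all large $n$ there is a fixed DAG on $n$ vertices, with in-degrees and out-degrees at most three and with fixed weights and budgets, on which every improvement of e-DAG has cost $\Omega(n^2)$.
\end{Th}

Here $|\cE|=O(n)$, so the $O(n|\cE|)$ algorithm is optimal up to a constant. On this graph, sharing work between targets saves at most a constant factor.

\subsection{Inputs of low precision}\label{sec:seth}

Theorem \ref{th:sparse} uses inputs that must be distinguished at exponentially small distances. For short inputs and ordinary random-access machines, the reduction of \citet{Bor} gives a conditional counterpart.

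\begin{Prop}\label{prop:seth}
Assume SETH, and let $\alpha$ be rational. For every $\epsilon>0$, no improvement of e-DAG can be computed from the graph and the e-values in time $O((n+|\cE|)^{2-\epsilon})$. This holds even if all inputs are rationals with $O(\log n)$ bits.
\end{Prop}

\section{E-graphical approach for dense DAGs}\label{sec:dense}

On dense graphs work can be shared, and the best possible exponent is that of matrix multiplication.

\begin{Th}\label{th:dense}
Consider topologically ordered DAGs on $n$ vertices, with the edge weights, budgets and e-values as inputs.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$, all adjusted e-values can be computed at cost $O(n^{\omega+\epsilon})$.
\item[(b)] An algorithm that computes an improvement of e-DAG on every such graph has cost $\Omega(n^\omega)$.
\end{enumerate}
\end{Th}

The algorithm in (b) outputs only $n$ bits, and each bit of $\cR^e_\alpha$ costs only $O(n^2)$ by itself. The lower bound must therefore come from points where many decision boundaries meet. The next lemma handles this.

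\begin{Lemma}\label{lem:rank}
Let $r\ge2$. Suppose that an algorithm finds the set $\{i:(ABC)_{ii}\ge t_i\}$ for all $A,B,C\in(0,\frac1{2r})^{r\times r}$ and $t\in(0,\frac1{4r})^r$. Then on some input it performs at least $r^\omega/6$ multiplications and divisions.
\end{Lemma}

The proof has two steps. A parity argument finds $r$ tests on one path whose common level set approximates the graph of $(A,B,C)\mapsto\mathrm{diag}(ABC)$. This extends to $r$ simultaneous inequalities the perturbation argument in \citet[Section 3.2]{Bur}, which B\"urgisser notes was also found by Lickteig. We then read off an approximate algorithm for matrix multiplication from the cubic Taylor term of the level set, following ideas of \citet{Str} and \citet{BS}.

\section{Averaging two Fallback procedures}\label{sec:two}

The weights of several graphs can be averaged, which gives the entangled graphs of \citet{MB}. Consider
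\begin{equation}\label{eq:two}
w_j(I)=\tfrac12w_j^{(1)}(I)+\tfrac12w^{(2)}_j(I),
\end{equation}
where $w^{(1)}$ and $w^{(2)}$ are Fallback weights, each with its own ordering and budgets. These weights have the form \eqref{eq:walk}, with a fair coin choosing the chain. They are nonincreasing in $I$, so $\cR^p_\alpha$ takes polynomial time. Each of the two e-Fallback procedures takes linear time.

In this section $\alpha$ and all inputs are rational, and time is measured in bit operations.

\begin{Th}\label{th:two}
Fix $\epsilon\in(0,1)$ and let $K=2^{(\log n)^{1-\epsilon}}$. For the weights \eqref{eq:two}, it is NP-hard to approximate a single adjusted e-value within a factor $K$. Moreover, unless $\mathrm P=\mathrm{NP}$, no valid procedure $\cR$ that is computable in polynomial time from the two chains and $e$ satisfies
\[
\cR(e)\supset\cR^p_\alpha(e)\cup\cR^e_{\alpha/K}(e)\qquad\text{for all }e .
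\]
\end{Th}

The procedure $\cR^e_\alpha$ is valid and satisfies this inclusion, so the obstacle is purely computational. An efficient procedure that keeps the rejections of the p-value shortcut cannot also guarantee those of the e-closed test, even at a much smaller level.

\section{Conclusion and discussion}

For exact algebraic computation, e-DAG has worst-case cost of order $n\log n$ on trees, $n^2$ on DAGs of bounded degree, and $n^{\omega+o(1)}$ on general DAGs. The p-graphical approach is linear in the size of the graph in all three cases. The same lower bounds hold for every valid procedure that is at least as powerful as e-DAG.

\subsection{Approximate shortcuts}

Our lower bounds for a single DAG do not exclude a fast procedure between $\cR^e_{\alpha/2}$ and $\cR^e_\alpha$. Reachability counts can be approximated in nearly linear time by a randomized algorithm \citep{Cohen}. We do not know whether the same is true of adjusted e-values.

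\subsection{Intermediate densities}

For DAGs with at most $m$ edges, where $m\ge3n$, the worst-case cost lies between $\Omega(n^2)$ and $O(\min\{nm,n^{\omega+\epsilon}\})$. The exponents agree at both ends of the range. By Theorem \ref{th:dense}(a), a lower bound $n^{2+c}$ with $c>0$ at any density would prove that $\omega>2$.

\appendix
\section{Proofs}\label{app}

Adjusted e-values are homogeneous: multiplying $e$ by a positive constant multiplies every $e_i^*$ by that constant. Also, a sealed instance can be enlarged to any greater size by attaching, below a sealing vertex, a chain with zero budgets and zero e-values. For the graph lower bounds it therefore suffices to build instances with $O(r)$ vertices, where $r$ is a power of two.

\subsection{Proofs of results in Section \ref{sec:rigid}}

\begin{proof}[\textbf{Proof of Theorem \ref{th:rigid}}]
Let $e$ be sealed, and suppose that $i\in\cR(e)$ although $e_I<1/\alpha$ for some $I\ni i$. By \eqref{eq:walk}, $e_I$ is the expected e-value at the first visit to $I$, counted as zero if there is no visit. Adding to $I$ all indices with e-value zero cannot increase it. Since $e$ is sealed, we may thus assume that $\sum_{j\in I}w_j(I)=1$.

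Let $w_{\min}$ be the smallest positive number among all the weights $w_k(J)$. For each $j\in I$ with $w_j(I)>0$, define a vector $x^j$ by
\[
x^j_j=\frac1{\alpha w_j(I)},\qquad x^j_k=0\quad(k\in I\setminus\{j\}),\qquad x^j_k=\frac1{\alpha w_{\min}}\quad(k\notin I).
\]
We claim that $j\in\cR^p_\alpha(x^j)$. Let $J\ni j$. If $w_k(J)>0$ for some $k\in J\setminus I$, then $w_k(J)x^j_k\ge1/\alpha$. Otherwise the first visit to $J$, if there is one, almost surely lies in $I$. Then almost every walk that first visits $I$ at $j$ also first visits $J$ at $j$. So $w_j(J)\ge w_j(I)$ and $w_j(J)x_j^j\ge1/\alpha$. This proves the claim.

For small $\delta>0$, let a random vector equal $e$ with probability $\delta$, equal $x^j$ with probability $\alpha w_j(I)(1-\delta e_j)$, and equal zero otherwise. The listed probabilities are nonnegative, and their sum is
\[
\delta+\alpha(1-\delta e_I)=\alpha+\delta(1-\alpha e_I)\in(\alpha,1).
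\]
A coordinate $j\in I$ has mean $1$ if $w_j(I)>0$, and mean $\delta e_j\le1$ otherwise. But $\cR$ rejects an element of $I$ at $e$ and at every $x^j$. This contradicts validity.
\end{proof}

\subsection{Proofs of results in Section \ref{sec:tree}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:par}}]
Let $k$ be an integer nearest to $rx$. Then $y_j\le x$ for $j\le k$, and $y_j\ge x$ for $j>k$. The left side is therefore
\[
\frac{k^2}{2r^2}+\Big(1-\frac kr\Big)x=x-\frac{x^2}2+\frac12\Big(x-\frac kr\Big)^2 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:tree}}]
(a) Take a chain $1\to\cdots\to r\to O$ with unit weights. Make $O$ the root of a complete binary tree with weights $\frac12$ and leaves $U_1,\dots,U_r$. Add edges $U_i\to T_i$ of weight $1$. Give budget $\alpha/(2r)$ to each of $1,\dots,r,T_1,\dots,T_r$. For $x\in[0,1]^r$, set
\[
e_j=y_j\quad(j\in[r]),\qquad e_{U_i}=rx_i,\qquad e_{T_i}=r\Big(2-x_i+\frac{x_i^2}2\Big),
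\]
and give all other vertices e-value $r$.

For the target $T_i$, the value of $U_i$ is $rx_i$, because $e_{T_i}\ge r$. The value halves at each step toward $O$, where it is $x_i$. Since the $y_j$ increase, the value of $j\in[r]$ is $\min\{y_j,x_i\}$. By Lemma \ref{lem:par},
\[
e^*_{T_i}=\frac1{2r}\sum_{j=1}^r\min\{y_j,x_i\}+\frac{e_{T_i}}{2r}=1+\frac{d(x_i)^2}4 .
\]
Divide all e-values by $\alpha(1+1/(64r^2))$ and seal the instance. By Theorem \ref{th:rigid}, an improvement rejects all the $T_i$ if and only if $x\in S^r$, where $S=\{x\in[0,1]:d(x)\ge1/(4r)\}$. The set $S$ has $r$ components, and the e-values are obtained from $x$ in $O(r)$ steps. So \eqref{eq:benor} gives cost $\Omega(r\log r)$.

(b) Write $j\preceq i$ if $j$ lies on the path from the root to $i$, endpoints included. Let $\rho_j$ be the product of the edge weights from the root to $j$. Put $x_j=\rho_je_j$ and $\beta_i=\sum_{j\preceq i}\alpha_j/\rho_j$. Computing these takes $O(n)$ operations. By \eqref{eq:dp},
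\[
m_i:=\alpha e_i^*=\sum_{j\preceq i}\frac{\alpha_j}{\rho_j}\min_{j\preceq k\preceq i}x_k .
\]
Let $p(i)$ be the nearest proper ancestor of $i$ with $x_{p(i)}\le x_i$. If there is none, put $p(i)=0$, with $m_0=\beta_0=0$. For $j$ below $p(i)$, the minimum above is $x_i$. For $j\preceq p(i)$, it is the same as for the target $p(i)$. Hence
\[
m_i=m_{p(i)}+(\beta_i-\beta_{p(i)})\,x_i .
\]

To find $p(i)$, run a depth-first search. At the current vertex $j$, store the list $(\dots,p(p(j)),p(j),j)$ as a prefix of an array. It consists of the $k\preceq j$ with $x_k=\min_{k\preceq l\preceq j}x_l$, and $x$ is nondecreasing along it. For a child $i$ of $j$, the vertex $p(i)$ is the last entry $k$ with $x_k\le x_i$, if any. Binary search finds it in $O(\log(D+2))$ steps. Write $i$ in the next cell and update the length of the prefix. On leaving $i$, restore that one cell and the old length.
\end{proof}

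\begin{proof}[\textbf{Proof of Proposition \ref{prop:holm}}]
Let $r\ge6$ be the largest even integer with $2r\le n$. For $x\in[\frac12,1]^r$, use the e-values $y_1,\dots,y_r$, the e-values
\[
e_i=x_i+\frac{rx_i^2}{2}-\frac1{32r}\ge1\qquad(i\in[r]),
\]
and $n-2r$ e-values equal to one. We have $e_i^*\ge x_i$ if and only if $\sum_{j\in I}(e_j-x_i)\ge0$ for all $I\ni i$. Only the $y_j$ can contribute negative terms. By Lemma \ref{lem:par}, the condition is therefore
\[
e_i-x_i\ge\sum_{j=1}^r(x_i-y_j)_+=\frac r2\big(x_i^2-d(x_i)^2\big),
\]
that is, $d(x_i)\ge1/(4r)$. This defines a subset of $[\frac12,1]$ with $r/2$ components. Now apply \eqref{eq:benor}.
\end{proof}

\subsection{Proofs of results in Section \ref{sec:sparse}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:ladder}}]
Fix the target $T_i$. No value exceeds $e_{T_i}=r$. So at any other vertex with e-value $r$, the minimum in \eqref{eq:dp} equals the weighted sum.

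We show by induction that the values of $P_k$ and $Q_k$ are
\[
a_k+8^{-k}u^2\quad\text{and}\quad b_k+8^{-k}(1-u)^2,\qquad\text{where }u=\tau^k(s_i).
\]
The values of $U_i$ and $V_i$ are $rs_i^2$ and $r(1-s_i)^2$, and the other leaves have value zero. The binary trees divide these values by $r$, which gives the case $k=0$.

Given the case $k$, the values of $P'_k$ and $Q'_k$ are
\[
a_k+8^{-k}\min\{u^2,\tfrac14\}\quad\text{and}\quad b_k+8^{-k}\min\{(1-u)^2,\tfrac14\}.
\]
By \eqref{eq:tent}, the values of $P_{k+1}$ and $Q_{k+1}$ are then
\[
\frac{a_k+b_k}4+8^{-(k+1)}\big(1+\tau(u)^2\big)\quad\text{and}\quad\frac{a_k+b_k}2+8^{-(k+1)}\big(1+(1-\tau(u))^2\big).
\]
This is the case $k+1$. Finally, $e^*_{T_i}$ is the value of $P_r$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:sparse}}]
Divide the e-values in Definition \ref{def:ladder} by $\alpha(a_r+8^{-r}/4)$ and seal the instance. The graph has fewer than $11r$ vertices, has in-degrees and out-degrees at most three, and does not depend on $s$. The e-values are obtained from $s$ in $O(r)$ steps.

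By Lemma \ref{lem:ladder} and Theorem \ref{th:rigid}, an improvement rejects none of the $T_i$ if and only if $s\in S^r$, where $S=\{u\in[0,1]:\tau^r(u)<\frac12\}$. The function $\tau^r$ is $1$ at even multiples of $2^{-r}$, is $0$ at odd multiples, and is linear in between. So $S$ has $2^{r-1}$ components. By \eqref{eq:benor}, the cost is at least $c_1r(r-1)\log2-O(r)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:seth}}]
Let $X$ and $Y$ be sets of $N$ vectors in $\{0,1\}^D$, with $D=\lceil\log^2N\rceil$. Under SETH, no algorithm decides in time $O(N^{2-\epsilon'})$, for any $\epsilon'>0$, whether some $x\in X$ and $y\in Y$ are orthogonal \citep{Wil}.

Take the disjoint union of $X$, $[D]$ and $Y$ as vertices. Add an edge $x\to k$ of weight $1/D$ when $x_k=1$, and an edge $k\to y$ of weight $1/N$ when $y_k=1$. Give each $x\in X$ budget $\alpha/N$ and e-value $1/\alpha$. Give the other vertices e-value $DN/\alpha$, and seal the instance.

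For the target $y$, the value of $x$ is $\min\{1,\langle x,y\rangle\}/\alpha$. By Theorem \ref{th:rigid}, an improvement rejects all of $Y$ if and only if there is no orthogonal pair. Since $n+|\cE|=O(ND)$, the result follows.
\end{proof}

\subsection{Proofs of results in Section \ref{sec:dense}}

We use the following theorem of \citet{Bini}; see \citet[Chapters 15 and 20]{BCS}. Call a trilinear form in $r\times r$ matrices $A,B,C$ \emph{simple} if it is a product of linear forms $\ell(A)\ell'(B)\ell''(C)$. If $r\ge2$ and $\mathrm{tr}(ABC)$ is a limit of sums of $R$ simple forms, then $R\ge r^\omega$.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:rank}}]
Write $y=(A,B,C)$, $f_i(y)=(ABC)_{ii}$ and $z=f(y)-t$. On the domain, $0<f_i(y)<1/(8r)$, so every sufficiently small $z$ gives a permitted input. Discard any part of the computation tree at or below a division by the zero function, since no permitted input reaches it. Every remaining input or intermediate result is a rational function of $(y,z)$. Let $\mathcal G$ be the finite set of these functions that are not identically zero.

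\medskip\noindent\emph{Step 1: leading monomials.}
Fix positive reals $\gamma_1,\dots,\gamma_r$ that are linearly independent over $\mathbb Q$. A nonzero polynomial $\sum_aF_a(y)z^a$ has a unique nonzero term that minimizes $\gamma\cdot a$. For $g\in\mathcal G$, let $u_g(y)z^{a(g)}$, with $a(g)\in\mathbb Z^r$, be the ratio of these terms in the numerator and denominator of $g$. Choose $y_0$ in the domain at which none of the finitely many leading coefficients $F_a$ vanishes.

Write $\delta^\gamma\zeta=(\delta^{\gamma_i}\zeta_i)_{i\le r}$. As $\delta\downarrow0$,
\begin{equation}\label{eq:lead}
g_\delta(y,\zeta):=\delta^{-\gamma\cdot a(g)}\,g(y,\delta^\gamma\zeta)\longrightarrow u_g(y)\,\zeta^{a(g)} .
\end{equation}
The rescaled numerator and denominator are polynomials whose coefficients converge. So the convergence holds with all derivatives near each point $(y_0,\sigma)$, $\sigma\in\{\pm1\}^r$. In particular, for all small $\delta$, the sign of $g$ at $(y,z)=(y_0,\delta^\gamma\sigma)$ is that of $u_g(y_0)\sigma^{a(g)}$. The path taken by this input therefore depends only on $\sigma$.

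\medskip\noindent\emph{Step 2: $r$ independent tests.}
Consider the path for $\sigma=\mathbf 1=(1,\dots,1)$, and let $L$ be its number of multiplications and divisions. We claim that the vectors $a(g)$ of the functions in $\mathcal G$ tested on this path span $\mathbb F_2^r$ modulo two. Otherwise some $\sigma\ne\mathbf 1$ has $\sigma^{a(g)}=1$ for all of them. That input follows the same path and receives the same answer, which is wrong for it.

Hence there are $g_1,\dots,g_r$ on the path whose exponent matrix $(a(g_s)_i)_{s,i}$ has odd determinant. By \eqref{eq:lead}, the Jacobian of $(g_{s,\delta})_{s\le r}$ with respect to $\zeta$ at $(y_0,\mathbf 1)$ tends to the invertible matrix $(u_{g_s}(y_0)\,a(g_s)_i)_{s,i}$. For small $\delta$, the implicit function theorem gives an analytic function $\zeta_\delta(y)$ near $y_0$, with $\zeta_\delta(y_0)=\mathbf 1$, along which every $g_{s,\delta}$ is constant. Its derivatives at $y_0$ of order at most three are polynomials in the derivatives of the $g_{s,\delta}$ and the entries of the inverse Jacobian. They therefore stay bounded as $\delta\downarrow0$.

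Put
\[
t_\delta(y)=f(y)-\delta^\gamma\zeta_\delta(y).
\]
In the original coordinates $(y,t)$, each $g_s$ is constant on the graph of $t_\delta$, and $(\partial g_s/\partial t_i)_{s,i}$ is invertible at the base point $(y_0,t_\delta(y_0))$. Since $f$ is a homogeneous cubic, the cubic Taylor term of $\sum_it_{\delta,i}$ at $y_0$ converges to the form $\mathrm{tr}(ABC)$.

\medskip\noindent\emph{Step 3: the cubic term.}
Fix a small $\delta$. Run the arithmetic of the path on $(y_0+\eta,\,t_\delta(y_0+\eta))$, as power series in $\eta$. All divisors are nonzero at $\eta=0$. For a series $v$, write $\bar v=v-v(0)$. To the $k$-th multiplication or division we attach a product $\pi_k$ as follows:
\begin{align*}
v=v'v''&:& \pi_k&=\bar v'\bar v'', & \bar v&=v''(0)\,\bar v'+v'(0)\,\bar v''+\pi_k,\\
v=v'/v''&:& \pi_k&=\bar v\,\bar v'', & \bar v&=\big(\bar v'-v(0)\,\bar v''-\pi_k\big)/v''(0).
\end{align*}
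Apart from $\pi_k$, these are the rules of differentiation. Let $\Pi$ be the real linear span of $\pi_1,\dots,\pi_L$. By induction along the path, every input or intermediate result $v$ satisfies
\[
\bar v\in\partial_yv\cdot\eta+\partial_tv\cdot\bar t_\delta+\Pi,
\]
with the derivatives taken at the base point.

Apply this to $g_1,\dots,g_r$, for which $\bar g_s=0$, and invert the matrix $(\partial g_s/\partial t_i)$. It follows that each $\bar t_{\delta,i}$ is a linear form in $\eta$ plus an element of $\Pi$. The same then holds for every $\bar v$.

Let $\ell_k$ and $\ell_k'$ be the linear parts of the two factors of $\pi_k$. The quadratic part of $\pi_k$ is $\ell_k\ell'_k$. So the quadratic part of every $\bar v$ is a linear combination of $\ell_1\ell_1',\dots,\ell_L\ell_L'$. The cubic part of $\pi_k$ is a sum of two terms, each a linear form times such a quadratic part. Therefore the cubic part of $\sum_it_{\delta,i}$ equals
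\[
\sum_{k=1}^L\ell_k\ell_k'\ell_k''
\]
for some linear forms $\ell_k''$.

Keep only the monomials that have degree one in each of the three matrix blocks of $\eta$. Each product $\ell_k\ell_k'\ell_k''$ contributes at most six simple forms. Letting $\delta\downarrow0$ shows that $\mathrm{tr}(ABC)$ is a limit of sums of $6L$ simple forms. Bini's theorem gives $6L\ge r^\omega$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:dense}}]
(a) We use the standard recursive scheme for triangular systems. Add isolated vertices so that $n$ is a power of two. We compute the matrix $V_{ji}=e_j^{(i)}$ with an auxiliary matrix $U$, initially zero.

The routine $\textsc{Solve}(J)$ fills in the rows of $V$ indexed by an interval $J$. It is called when $U_{ji}=\sum_{k>\max J}q_{jk}V_{ki}$ for all $j\in J$ and all $i$.
\begin{itemize}
\item If $J=\{j\}$, set $V_{jj}=e_j$, and $V_{ji}=\min\{e_j,U_{ji}\}$ for $i\ne j$.
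\item Otherwise split $J$ into a lower half $J_1$ and an upper half $J_2$. Call $\textsc{Solve}(J_2)$. Add $\sum_{k\in J_2}q_{jk}V_{ki}$ to $U_{ji}$ for all $j\in J_1$ and all $i$. Then call $\textsc{Solve}(J_1)$.
\end{itemize}
The condition on $U$ holds at every call, so $\textsc{Solve}([n])$ computes \eqref{eq:dp}.

There are $n/(2s)$ updates with $|J_1|=s$. Each consists of $n/s$ products of $s\times s$ matrices. Together they cost $O(n^2s^{\omega+\epsilon-2})$. Summing over powers of two $s<n$ gives $O(n^{\omega+\epsilon})$. The $e_i^*$ are obtained from $V$ in $O(n^2)$ further operations.

(b) Let $A,B,C,t$ be as in Lemma \ref{lem:rank}. Take four layers, each a copy of $[r]$, and use $A$, $B$, $C$ as the weights between consecutive layers. For $j\neq i$, add an edge of weight $1/(2r)$ from vertex $j$ of the first layer to vertex $i$ of the last. All row sums are below one.

Give each vertex of the first layer budget $\alpha/r$ and e-value $c=r/(\alpha(r-\frac12))$. Give vertex $i$ of the last layer e-value $E_i=c/(2t_i)$. Give the vertices of the two middle layers e-value $\sum_iE_i$.

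Take vertex $i$ of the last layer as the target. In the middle layers, the minimum in \eqref{eq:dp} equals the weighted sum. Since $E_i/(2r)>c$, each vertex $j\ne i$ of the first layer has value $c$. Vertex $i$ of the first layer has value $\min\{c,E_i(ABC)_{ii}\}$. The adjusted e-value of the target is thus
\[
\frac cr\Big(r-1+\min\Big\{1,\frac{(ABC)_{ii}}{2t_i}\Big\}\Big).
\]
It is at least $1/\alpha$ if and only if $(ABC)_{ii}\ge t_i$.

The sealed instance has $8r$ vertices, and building it takes only additions, subtractions and $r$ divisions. By Theorem \ref{th:rigid} and Lemma \ref{lem:rank}, the cost of an improvement is at least $r^\omega/6-r$.
\end{proof}

\subsection{Proofs of results in Section \ref{sec:two}}

For a formula of size $N$ built from variables by AND and OR gates, let $\opt\in[N]$ be the least number of true variables in a satisfying assignment. For every $\epsilon'\in(0,1)$, it is NP-hard to approximate $\opt$ within a factor $2^{(\log N)^{1-\epsilon'}}$ \citep{DS,ABMP}.

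\begin{proof}[\textbf{Proof of Theorem \ref{th:two}}]
Call the variables and gates of the formula \emph{nodes}, and order them so that each gate follows its inputs. An OR gate $u$ with set of inputs $S$ gives a rule $u\Rightarrow S$. An AND gate $u$ gives a rule $u\Rightarrow\{v\}$ for each input $v$. A set $W$ of nodes is \emph{closed} if it meets $S$ whenever $u\in W$ and $u\Rightarrow S$ is a rule.

The true nodes of an assignment form a closed set. Conversely, making the variables of a closed set true makes all its nodes true. So $\opt$ is the least number of variables in a closed set that contains the output.

\medskip\noindent\emph{The hypotheses.}
For each node $u$, form a list of copies in the following order: a first copy, one \emph{head} copy for each rule with left side $u$, and one \emph{body} copy for each rule whose right side contains $u$. The list of the output ends with an extra body copy, which is the target $i$.

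Number all copies $1,\dots,m$, list after list, and set $e_k=M^k$ with $M=4m(N+1)$. In each rule, the body copies have smaller numbers than the head copy. We also use \emph{separators}, which are hypotheses with e-value zero.

\medskip\noindent\emph{The chains.}
We describe the budgets by their \emph{masses} $\alpha_j/\alpha$.
\begin{itemize}
\item The first chain runs through the lists, with a new separator after each. A copy $k$ that is not last in its list has mass $N/e_{k+1}$. The first copy $k$ of each variable has an additional mass $1/e_k$.
\item The second chain has one segment per rule: its body copies, then its head copy $h$, then a new separator. The first element of the segment has mass $N/e_h$.
\end{itemize}
Hypotheses missing from a chain are put at its front with mass zero. The masses in each chain add up to at most $m(N+1)/M=\frac14$. The rest is put on the last separator of the chain.

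The instance is sealed, has $n=O(N)$ hypotheses, and has polynomial bit length. The quantity $2e_I$ is a sum over all masses in both chains. Each mass is multiplied by the e-value of the first element of $I$ at or after its position, or by zero if there is none.

\medskip\noindent\emph{Lower bound on $e_i^*$.}
Let $I\ni i$ with $2e_I<N$. If $k$ and $k+1$ are in the same list and $k+1\in I$, then $k\in I$, since otherwise the mass $N/e_{k+1}$ contributes $N$. In the same way, if the head copy of a rule is in $I$, then so is one of its body copies.

Let $W$ be the set of nodes that have a body copy in $I$. It contains the output. The first copy and all head copies of a node in $W$ lie in $I$. Hence $W$ is closed, and each variable in $W$ contributes at least $1$ to $2e_I$. Thus $2e_I\ge\opt$. This also holds when $2e_I\ge N$.

\medskip\noindent\emph{Upper bound on $e_i^*$.}
Take an optimal closed set $W$ containing the output. Let $I$ consist of all copies of nodes in $W$ and all separators. The masses $1/e_k$ contribute $\opt$ in total. A mass $N/e_{k+1}$ lands on $k$ or on a separator. Since $W$ is closed, a mass $N/e_h$ lands on a body copy of its rule or on a separator. Each of these at most $2m$ masses contributes at most $N/M$. Together with the lower bound, this gives
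\[
\opt\le2e_i^*\le\opt+\tfrac12\le2\,\opt .
\]
Since $n=O(N)$, we have $4K\le2^{(\log N)^{1-\epsilon/2}}$ for large $N$. The first statement of the theorem follows.

\medskip\noindent\emph{Other procedures.}
Let $\cR$ be as in the second statement. Run it on the e-values multiplied by $2/(\alpha t)$, for $t=1,2,4,\dots$. It rejects $H_i$ if $2e_i^*\ge Kt$. By Theorem \ref{th:rigid}, it does not reject $H_i$ if $2e_i^*<t$.

Let $t$ be the first value at which $H_i$ is not rejected. Then $\opt\le2e_i^*<Kt$. Also, either $t=1$ or $t/2\le2e_i^*\le2\,\opt$. Hence $t/4\le\opt<Kt$, and $t$ is found with $O(\log N)$ calls to $\cR$. This approximates $\opt$ within a factor $4K$ in polynomial time, so $\mathrm P=\mathrm{NP}$.
\end{proof}

\end{document}
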